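# Generalization Analysis on Inference Time Verification without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

The requirements on a machine learning model often change after it has been trained. A concurrent verifier enforces a requirement by replacing forbidden outputs with permitted ones. Nishino, Nakamura and Yasuda proved that a verifier used only at inference time preserves near-optimality if the data distribution is realizable. Their Rademacher bounds for other distributions need the requirement to be known during training. This paper removes both assumptions at once. For any distribution and any family of requirements, one deterministic scoring function can be learned that is nearly optimal under every member of the family. Its excess error is at most a constant times the sum of the learning time bound and a Rademacher complexity of the family, with no extra logarithmic factor. We also prove a lower bound, which characterizes the families that admit inference time verification.

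## 1 Introduction

A deployed model is usually expected to obey rules about which outputs are allowed for which inputs. These rules differ between users and are revised over time, and retraining after each revision is expensive. It is therefore attractive to train once and let a separate module enforce the rule currently in effect.

Nishino et al. [1] formalized this module as a *concurrent verifier* (CV) and analyzed two ways of using it. In *inference time verification* (ITV), the learner does not know the requirement $c$. Their Theorem 5.1 shows that ITV competes with the best verified hypothesis in a class $\mathcal H$, provided that some hypothesis has zero error. Their Theorem 5.2 shows that a good member of $\mathcal H$ can fail to do so otherwise. In *learning time verification* (LTV), the learner knows $c$, and their Theorems 6.1 and 6.4 give Rademacher bounds for every distribution.

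This paper asks whether the LTV guarantees can be reached by ITV on non-realizable data. Our learner knows only a family $\mathcal C$, possibly infinite, from which the requirement will be chosen. It may output a scoring function outside $\mathcal H$. The verifier is unchanged: it returns the permitted label with the highest score.

We make three contributions. a) We prove an ITV guarantee without realizability that holds simultaneously for all $c\in\mathcal C$ and involves only distribution-dependent Rademacher complexities. b) We show that every algorithm must pay for the complexity of $\mathcal C$. For each fixed number of labels, we determine this cost up to a constant factor for every family. c) We carry the multi-class and structured prediction bounds of [1] over from LTV to ITV.

### 1.1 Use Cases of a Family of Requirements

**Adjustable safety rules:** A recommender may withhold items from users whose attributes lie in a region that an operator sets later. The possible regions form $\mathcal C$. Our guarantee is simultaneous, so the operator may inspect the model before choosing.

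**Constrained decoding:** A sequence labeler may be shared by clients who each impose their own formula on its output. If a formula has an $s$-bit description, the additional error is $O(\sqrt{s/m})$ with $m$ examples, however many output sequences there are.

## 2 Related Work

Two later papers study constraints at inference time. Nishino et al. [2] identify loss functions for which such constraints do not increase the error relative to the best model. Wang et al. [3] compare constrained inference with regularization for a given constraint. We instead compete in the task loss with an arbitrary restricted class, under many requirements at once.

With two labels, a requirement either forces the output or leaves it free. Our problem is then multi-group learning [4, 5], where each group is a set of free inputs. For VC classes, Okoroafor [6] gives sample-optimal learners, a deterministic variant, and a lower bound. We claim no novelty for the two-label cases of Corollary 5.2 and Theorem 5.3. With more labels, different requirements expose different parts of one ranking, so it no longer suffices to learn one prediction per input.

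Omniprediction [8, 9, 10] also seeks one model for many later decisions. For finite $\mathcal H$ and $\mathcal C$, online forecasting methods such as [14] can be used to obtain randomized predictors for our problem. Noarov and Roth [11] obtain deterministic predictors for scalar outcomes and finitely covered tests, with rates optimal up to logarithms. The multi-class results for rich loss families [12, 13] have sample complexity exponential in the number of labels. Our theorem gives a deterministic predictor, its constant is independent of the number of labels, and it loses no logarithm. It also needs no finite VC, fat-shattering or sequential dimension.

Our proof borrows several ideas. Passing to a Bayesian forecaster by the minimax theorem follows Hart's proof of calibration [15]. Building a cover on part of the sample and fitting one hypothesis per element is done for groups by Sun et al. [7]. The use of $\cosh$ for vector sums is due to Pinelis [16]. The main new step is Lemma A.1, a concentration inequality for a Bayesian learner that processes regions of the input space one at a time.

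## 3 Preliminaries

We mostly keep the notation of [1]. Let $Z=\mathcal X\times\mathcal Y$, where $\mathcal Y$ is an ordered set of $K\ge2$ labels. The sample $S=(z_1,\dots,z_m)$, $m\ge 2$, is drawn i.i.d. from $\mathcal D$. All function classes are assumed countable, to avoid questions of measurability. The letter $C$ denotes a universal constant whose value may change, and $\|\cdot\|$ is the Euclidean norm. An algorithm may use randomness during training, but the function it outputs is deterministic.

**Task loss:** We consider losses of the form
$$\mathsf L(a,y)=1-\langle\phi(a),\phi(y)\rangle\in[0,1],\qquad \|\phi(y)\|=1\ \text{ for all }y. \tag{1}$$
Standard basis vectors $\phi(y)=e_y$ give the 0-1 loss. For sequences of length $l$, the choice $\phi(y)=l^{-1/2}(e_{y_1},\dots,e_{y_l})$ gives the Hamming loss.

**Rademacher complexity:** With independent uniform signs $\sigma_i$, let
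$$R_S(\mathcal F)=\frac1m\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(z_i),\qquad R_m(\mathcal F)=\mathbb E_SR_S(\mathcal F).$$
For a class $\mathcal H$ of functions on $Z$, let $\Pi_1(\mathcal H)=\{x\mapsto h(x,y):y\in\mathcal Y,\ h\in\mathcal H\}$.

## 4 Concurrent Verifier

A requirement is a function $c:Z\to\{0,1\}$ whose permitted set $A_c(x)=\{y:c(x,y)=1\}$ is never empty. A scoring function $h:Z\to\mathbb R$ ranks the labels at each input, with ties resolved toward the smaller label. The verified predictor and its error are
$$h_c(x)=\operatorname*{argmax}_{y\in A_c(x)}h(x,y),\qquad L_{\mathcal D}(h_c)=\mathbb E\,\mathsf L(h_c(x),y).$$
A label-valued hypothesis is represented by the score $\mathbf 1_{y=h(x)}$. Its verified predictor falls back to the smallest permitted label, as in [1].

To treat task losses and margin losses together, we call $\ell(h,A,z)\in[0,1]$ a *benchmark loss* if $\ell(h,A_c(x),(x,y))\ge\mathsf L(h_c(x),y)$ always holds. We write $L_{\mathcal D,\ell}(h_c)=\mathbb E\,\ell(h,A_c(x),z)$. The task loss itself is a benchmark loss.

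An input with only one permitted label needs no learning. We therefore set $\bar c(x)=A_c(x)$ if $|A_c(x)|\ge2$, and $\bar c(x)=\emptyset$ otherwise. Define
$$f_{h,c}(z)=\ell(h,A_c(x),z)\,\mathbf 1_{\bar c(x)\ne\emptyset},\qquad\mathcal F=\{f_{h,c}:h\in\mathcal H,\ c\in\mathcal C\}.$$

**Definition 4.1 (Complexity of a family).** Take independent uniform signs $\sigma_{i,A}$ for $i\in[m]$ and $A\subseteq\mathcal Y$. Then
$$V_S(\mathcal C)=\frac1m\mathbb E_\sigma\sup_{c\in\mathcal C}\sum_{i=1}^m\sigma_{i,\bar c(x_i)},\qquad V_m(\mathcal C)=\mathbb E_SV_S(\mathcal C).$$

We also use two VC dimensions on triples $(x,a,b)$ with $a\ne b$. Let $d(\mathcal C)$ be that of the functions $c(x,a)c(x,b)$. Let $d(\mathcal H)$ be that of the indicators that $h$ ranks $a$ above $b$ at $x$.

**Lemma 4.2.** *Every family satisfies*
$$V_m(\mathcal C)\le\min\left\{\sqrt{\frac{2\log|\mathcal C|}{m}},\ \ 2\sqrt2\,K R_m(\Pi_1(\mathcal C)),\ \ C\sqrt{\frac{d(\mathcal C)\log K}{m}}\right\}.$$

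Appendix B contains the proof.

## 5 Inference Time Verification

Our main result assumes nothing about $\mathcal D$, and its algorithm is not told which requirement will be used.

**Theorem 5.1.** *Fix a task loss of the form (1), a benchmark loss $\ell$, classes $\mathcal H$ and $\mathcal C$, and $\delta\in(0,1)$. There is an algorithm that maps $S$ to one scoring function $\hat g$ with the following property. For every $\mathcal D$, with probability at least $1-\delta$, all $c\in\mathcal C$ satisfy*
$$L_{\mathcal D}(\hat g_c)\le\inf_{h\in\mathcal H}L_{\mathcal D,\ell}(h_c)+C\left(R_m(\mathcal F)+V_m(\mathcal C)+\sqrt{\frac{\log(2/\delta)}m}\right).$$

The proof is in Appendix A. Half of the sample selects finitely many representative requirements and a good hypothesis for each. The other half merges these hypotheses into a single ranking.

Taking the task loss as the benchmark gives the conclusion of Theorem 5.1 of [1] on $\mathcal C$, without realizability.

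**Corollary 5.2.** *There is an algorithm such that, for every $\mathcal D$, with probability at least $1-\delta$, all $c\in\mathcal C$ satisfy*
$$L_{\mathcal D}(\hat g_c)\le\inf_{h\in\mathcal H}L_{\mathcal D}(h_c)+C\sqrt{\frac{(d(\mathcal H)+d(\mathcal C))\log K+\log(2/\delta)}m}.$$

See Appendix B for the proof. The corollary covers every PAC-learnable class of label-valued hypotheses. Indeed, for $a>b$, such a hypothesis ranks $a$ above $b$ exactly when $h(x)=a$. Hence $d(\mathcal H)$ is at most the graph dimension, which is finite for a learnable class with finitely many labels [23].

The realizable guarantee is retained too. Let $c_0\equiv1$ and use the 0-1 loss. As observed in [1], a verifier never changes a correct permitted output, and every verified predictor errs when the true label is forbidden. Thus *every* requirement $c$ satisfies
$$L_{\mathcal D}(\hat g_c)-\inf_hL_{\mathcal D}(h_c)\le L_{\mathcal D}(\hat g_{c_0}).$$
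If $c_0\in\mathcal C$ and $\mathcal D$ is realizable, the bound of Corollary 5.2 therefore holds outside $\mathcal C$ as well.

Without realizability, the dependence on $\mathcal C$ cannot be removed. Theorem 5.2 of [1] exhibits one algorithm that fails. The next theorem applies to all algorithms and all families.

**Theorem 5.3.** *Use the 0-1 loss. Suppose the functions $c(x,a)c(x,b)$, $c\in\mathcal C$, shatter $d\ge1$ triples with distinct inputs. Then there is a class $\mathcal H$ of two scoring functions with the following property. For every $m$ and every algorithm that outputs a scoring function $\hat g$, there exist $\mathcal D$ and $c\in\mathcal C$ such that, with probability at least $1/15$,*
$$L_{\mathcal D}(\hat g_c)\ge\min_{h\in\mathcal H}L_{\mathcal D}(h_c)+\frac1{64}\min\left\{1,\sqrt{d/m}\right\}.$$
*If $1\le d(\mathcal C)<\infty$, one can take $d\ge d(\mathcal C)/K$. If $d(\mathcal C)=\infty$, a single two-element class gives excess error $1/64$ for every $m$.*

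Appendix C gives the construction. It follows that distribution-free ITV is possible for all classes with $d(\mathcal H)<\infty$ if and only if $d(\mathcal C)<\infty$. For fixed $K$, the cost of not knowing the requirement is of order $\min\{1,\sqrt{d(\mathcal C)/m}\}$ in the worst case over two-element classes, whereas LTV learns these classes at rate $O(m^{-1/2})$.

The term $V_m(\mathcal C)$ also has the right order uniformly in $K$. A subfamily of $2^d$ requirements suffices for the lower bound, and it has $V_m\le\sqrt{2d/m}$.

**Running time analysis:** Inference scans the ranking of $\hat g$ and makes at most $K$ queries to $c$. Training solves a finite zero-sum game that can be very large. The result is statistical, and we do not claim an efficient training procedure.

## 6 Comparison with Learning Time Verification

We now bound $R_m(\mathcal F)$ by the quantities that appear in the LTV analysis of [1]. The three theorems of this section are proved in Appendix D.

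### 6.1 Multi-class Classification

Use the 0-1 loss, fix $\rho>0$, and let $\Phi_\rho(t)=\min(1,\max(0,1-t/\rho))$. For $y\in A$, the margin loss is
$$\ell(h,A,(x,y))=\Phi_\rho\Big(h(x,y)-\max_{y'\in A\setminus\{y\}}h(x,y')\Big),$$
where an empty maximum is $-\infty$. For $y\notin A$, it is $1$. This is the loss of [1] with the score of forbidden labels sent to $-\infty$. We denote its expectation and sample mean by $L_{\mathcal D,\rho}(h_c)$ and $L_{S,\rho}(h_c)$.

**Theorem 6.1.** *There is an algorithm such that, for every $\mathcal D$, with probability at least $1-\delta$, all $c\in\mathcal C$ and $h\in\mathcal H$ satisfy*
$$L_{\mathcal D}(\hat g_c)\le L_{\mathcal D,\rho}(h_c)+C\left(\frac K\rho R_m(\Pi_1(\mathcal H))+V_m(\mathcal C)+\sqrt{\frac{\log(2/\delta)}m}\right),$$
$$L_{\mathcal D}(\hat g_c)\le L_{S,\rho}(h_c)+C\left(\frac K\rho R_m(\Pi_1(\mathcal H))+KR_m(\Pi_1(\mathcal C))+\sqrt{\frac{\log(2/\delta)}m}\right).$$

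A singleton family has $V_m=0$. In that case the first bound is, up to the constant, what Theorem 6.1 of [1] guarantees for the minimizer of the empirical margin loss. For a larger family, that theorem calls for separate training under each requirement, while here one model serves all of them.

The bound remains useful when $d(\mathcal C)=\infty$. For example, let each requirement forbid the first label inside some convex polygon in the unit square. For uniform inputs, the bracketing entropy of convex sets [24] gives $R_m(\Pi_1(\mathcal C))=O(m^{-1/2})$.

### 6.2 Bounds Based on Other Learners

For a finite family, any LTV guarantee transfers to ITV with leading constant one.

**Theorem 6.2.** *Let $\mathcal C$ be finite, and let the task loss satisfy (1). For each $c\in\mathcal C$, let $p^c$ be any predictor with $p^c(x)\in A_c(x)$ for all $x$. From these predictors and $m$ fresh examples, an algorithm can produce $\hat g$ such that, with probability at least $1-\delta$,*
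$$L_{\mathcal D}(\hat g_c)\le L_{\mathcal D}(p^c)+C\sqrt{\frac{\log(2|\mathcal C|/\delta)}m}\qquad\text{for all }c\in\mathcal C.$$

### 6.3 Analyses of Structured Prediction

Let $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_l$. Suppose that the scores decompose along a factor graph as $h(x_i,y)=\sum_{f\in F_i}h_f(x_i,y_f)$, with $y_f\in\mathcal Y_f$. The factor graph Rademacher complexity of Cortes et al. [22] is
$$R^G_m(\mathcal H)=\frac1m\mathbb E_{S,\sigma}\sup_{h\in\mathcal H}\sum_{i=1}^m\sum_{f\in F_i}\sum_{y\in\mathcal Y_f}\sqrt{|F_i|}\,\sigma_{i,f,y}\,h_f(x_i,y).$$
For $y\in A$, the additive and multiplicative margin losses are
$$\max_{y'\in A\setminus\{y\}}\Big[\mathsf L(y',y)-\tfrac{h(x,y)-h(x,y')}\rho\Big]\quad\text{and}\quad\max_{y'\in A\setminus\{y\}}\mathsf L(y',y)\Big[1-\tfrac{h(x,y)-h(x,y')}\rho\Big],$$
each clipped to $[0,1]$. For $y\notin A$, both equal $1$.

**Theorem 6.3.** *Let the task loss satisfy (1), and let $\ell$ be either margin loss. There is an algorithm such that, for every $\mathcal D$, with probability at least $1-\delta$, all $c\in\mathcal C$ satisfy*
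$$L_{\mathcal D}(\hat g_c)\le\inf_{h\in\mathcal H}L_{\mathcal D,\ell}(h_c)+C\left(\frac1\rho R_m^G(\mathcal H)+V_m(\mathcal C)+\sqrt{\frac{\log(2/\delta)}m}\right).$$

This is the ITV counterpart of Theorem 6.4 of [1]. It has no explicit dependence on $|\mathcal Y|$. It covers the Hamming loss, although not every loss allowed in [1]. The function $\hat g$ need not have a factored form.

## 7 Conclusion

We showed that inference time verification does not need realizability. One deterministic model attains the learning time bounds for a whole family of requirements, up to a constant factor and an additive term for the complexity of the family. A term of this kind is unavoidable. Efficient training, losses outside (1), and the exact dependence on $K$ for each individual family remain open.

## Appendix A. Proof of Theorem 5.1

### A.1 Known results

For a set $T$ of vectors, let $b(T)=\mathbb E\sup_{t\in T}\sum_k\sigma_kt_k$. For a finite metric space $(T,\Delta)$ and $p\in\{1,2\}$, let
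$$\gamma_p(T,\Delta)=\inf\max_{t\in T}\sum_{k\ge0}2^{k/p}\Delta(t,T_k),$$
where the infimum is over subsets with $|T_0|=1$ and $|T_k|\le2^{2^k}$. Choosing $T_k=T$ as soon as this is allowed gives
$$\gamma_p(T,\Delta)\le C\operatorname{diam}(T)\,(\log|T|)^{1/p}. \tag{2}$$

**(F1) Vector contraction** [17, Theorem 3]. Let $\psi_i$ be real-valued and $\Psi_i$ vector-valued functions on a countable set. If $|\psi_i(s)-\psi_i(s')|\le\|\Psi_i(s)-\Psi_i(s')\|$ for all $i,s,s'$, then
$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,k}\sigma_{ik}\Psi_i(s)_k.$$

**(F2) Sudakov minoration for signs** [18, Section 5.3]. There is a universal $\kappa\ge1$ with the following property. If a finite set $T\subset[-1,1]^N$ has pairwise Euclidean distances at least $a$, then $\kappa\, b(T)\ge\min\{a\sqrt{\log|T|},a^2\}$.

**(F3) Comparison with chaining** [18, Section 5.4]. We have $\gamma_2(T,\|\cdot\|)\le C\big(b(T)+\sqrt{b(T)\gamma_1(T,\|\cdot\|_\infty)}\big)$. By (2), a finite set $T\subset[0,1]^N$ therefore satisfies $\gamma_2(T,\|\cdot\|)\le C(b(T)+\log|T|)$.

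**(F4) Chaining with mixed tails** [19, Theorem 3.5]. Suppose that $\mathbb P[|W_s-W_t|>\sqrt u\,\Delta_2(s,t)+u\Delta_1(s,t)]\le2e^{-u}$ for all $s,t\in T$ and $u\ge0$. Then for fixed $t_0$ and $u\ge1$, with probability at least $1-e^{-u}$,
$$\max_t|W_t-W_{t_0}|\le C\big(\gamma_2(T,\Delta_2)+\gamma_1(T,\Delta_1)+\sqrt u\operatorname{diam}_{\Delta_2}T+u\operatorname{diam}_{\Delta_1}T\big).$$

### A.2 A concentration inequality for posterior means

Let $\mu=(\mu_j(y))_{j\in[J],y\in\mathcal Y}$ be a random nonnegative array with finitely many possible values. Given $\mu$, let all the variables $N_j(y)$ and $N'_j(y)$ be independent and Poisson with mean $\mu_j(y)$. Put
$$\mathcal G_j=\sigma(N_1,N_1',\dots,N_j,N_j'),\qquad\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal G_{j-1},N_j],\qquad\bar\mu_j=\mathbb E_j\mu_j.$$
In the next lemma, the direction $\theta_j$ may depend on the counts $N_j$ of the same cell. This is what will allow a deterministic prediction on cells of any mass.

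**Lemma A.1.** *Let $\chi_j(y)$ be fixed Euclidean vectors, and let $\theta_j$ be vectors determined by $(\mathcal G_{j-1},N_j)$, all of norm at most one. Suppose that $\sum_{j,y}\mu_j(y)\|\chi_j(y)\|^2\le v$ almost surely. Then*
$$W=\sum_{j,y}(\mu_j(y)-\bar\mu_j(y))\langle\theta_j,\chi_j(y)\rangle$$
*satisfies $\mathbb Ee^{\lambda W}\le e^{195\lambda^2v}$ for $|\lambda|\le1/24$. Consequently, $\mathbb P[|W|>C(\sqrt{vu}+u)]\le2e^{-u}$ for all $u\ge0$.*

*Proof.* Fix $|s|\le1/8$ and define
$$Q_j=\sum_y(N_j'(y)-N_j(y))\chi_j(y),\quad B_j=\sum_yN_j(y)\|\chi_j(y)\|^2,\quad\beta_j=\sum_y\mu_j(y)\|\chi_j(y)\|^2.$$
Write $W=\sum_j(\xi_j+\eta_j)$, where
$$\xi_j=\sum_y(N_j'(y)-\bar\mu_j(y))\langle\theta_j,\chi_j(y)\rangle,\qquad\eta_j=\sum_y(\mu_j(y)-N'_j(y))\langle\theta_j,\chi_j(y)\rangle.$$

Given $(\mu,\mathcal G_{j-1},N_j)$, the vector $\theta_j$ is fixed and $N'_j$ is Poisson. The Poisson moment generating function and the inequality $e^t-1-t\le t^2$ for $|t|\le1$ bound the conditional mean of $e^{s\eta_j}$ by $e^{s^2\beta_j}$. Iterating over $j$ given $\mu$ proves the first inequality below. The second follows in the same way from $e^t-1\le2t$ on $[0,1]$:
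$$\mathbb Ee^{s\sum_j\eta_j}\le e^{s^2v},\qquad\mathbb Ee^{32s^2\sum_jB_j}\le e^{64s^2v}. \tag{3}$$

We turn to $\xi_j$. Since $\mathbb E_jN_j'=\bar\mu_j$, we have $\xi_j=U_j-\mathbb E_jU_j$ with $U_j=\langle\theta_j,Q_j\rangle$. Convexity and Jensen's inequality give
$$\mathbb E_je^{s\xi_j}\le\tfrac12\mathbb E_je^{2sU_j}+\tfrac12e^{-2s\mathbb E_jU_j}\le\mathbb E_j\cosh(2s\|Q_j\|). \tag{4}$$

Any vectors $p,q$ satisfy
$$\tfrac12\big(\cosh\|p+q\|+\cosh\|p-q\|\big)\le\cosh\|p\|\cosh\|q\|. \tag{5}$$
Indeed, $t\mapsto\cosh\sqrt t$ is convex. For fixed norms, the left side is therefore largest for parallel vectors, where equality holds.

Given $\mu$ and $N_j+N_j'$, the vector $Q_j$ is a sum with independent uniform signs, in which $\chi_j(y)$ occurs $N_j(y)+N_j'(y)$ times. We apply (5) to each summand and then average over these counts, which are Poisson with means $2\mu_j(y)$. Since $\cosh t-1\le t^2$ for $|t|\le1$,
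$$\mathbb E[\cosh(4s\|Q_j\|)\mid\mu]\le\exp\Big(2\sum_y\mu_j(y)\big(\cosh(4s\|\chi_j(y)\|)-1\big)\Big)\le e^{32s^2\beta_j}.$$
Also, $e^{-t}-1\le-t/2$ on $[0,1]$ gives $\mathbb E[e^{-64s^2B_j}\mid\mu]\le e^{-32s^2\beta_j}$. By the Cauchy–Schwarz inequality and $\cosh^2t\le\cosh2t$,
$$\mathbb E\big[e^{-32s^2B_j}\cosh(2s\|Q_j\|)\,\big|\,\mu\big]\le1. \tag{6}$$

The variable $B_j$ is a function of $N_j$, and $(N_j,N_j')$ is independent of $\mathcal G_{j-1}$ given $\mu$. Hence (4) and (6) imply $\mathbb E[e^{s\xi_j-32s^2B_j}\mid\mathcal G_{j-1}]\le1$. Iterating, we obtain
$$\mathbb Ee^{s\sum_j\xi_j-32s^2\sum_jB_j}\le1. \tag{7}$$
Hölder's inequality with three equal exponents, applied to (3) and (7), gives $\mathbb Ee^{sW/3}\le e^{65s^2v/3}$. Set $s=3\lambda$. The tail bound follows by Chernoff's method. ∎

### A.3 Merging finitely many hypotheses

Let $L^\circ_{\mathcal D}(g_c)=\mathbb E[\mathsf L(g_c(x),y)\mathbf 1_{\bar c(x)\ne\emptyset}]$.

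**Lemma A.2.** *Let $\mathcal C_0$ be a finite set of requirements with a metric $\Delta$. For each $c\in\mathcal C_0$, let $f_c:Z\to[0,1]$ take finitely many values. Assume that whenever $\bar c(x)\neq\emptyset$, some $a\in\bar c(x)$ satisfies $f_c(x,y)\ge\mathsf L(a,y)$ for all $y$. Let $\mathcal P$ be the set of distributions for which*
$$\mathbb P[\bar c(x)\ne\bar c'(x)]+\mathbb E(f_c-f_{c'})^2\le\Delta(c,c')^2\qquad\text{for all }c,c'\in\mathcal C_0. \tag{8}$$
*There is an algorithm using $n$ examples whose output $g$ satisfies, for each $\mathcal D\in\mathcal P$ and with probability at least $1-\delta$,*
$$\max_{c\in\mathcal C_0}\big[L^\circ_{\mathcal D}(g_c)-\mathbb Ef_c\big]\le C\left(\frac{\gamma_2(\mathcal C_0,\Delta)}{\sqrt n}+\frac{\log|\mathcal C_0|}n+\sqrt{\frac{\log(2/\delta)}n}\right). \tag{9}$$

*Proof.* Replacing $\Delta$ by $\min(\Delta,\sqrt2)$ preserves $\mathcal P$ and does not increase $\gamma_2$, so we assume $\Delta\le\sqrt2$. Put $u=\log(8/\delta)$. We may assume $u\le n/6$, since otherwise (9) is trivial.

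*Reduction to a prior.* Partition $\mathcal X$ into finitely many cells $\mathcal X_1,\dots,\mathcal X_J$ on which all $\bar c(\cdot)$ and all $f_c(\cdot,y)$ are constant. Denote their values by $\bar c(j)$ and $f_c(j,y)$. A *rule* reads the cells and labels of the $n$ examples and returns one ranking of $\mathcal Y$ per cell. These rankings define the scoring function $g$.

There are finitely many rules. Consider the game in which the learner picks a rule, the adversary picks $\mathcal D\in\mathcal P$, and the payoff is the probability that (9) fails. The minimax theorem holds for bounded games in which one player has finitely many strategies. It thus suffices to find, for each finitely supported prior on $\mathcal P$, a randomized rule whose average failure probability is at most $\delta/2$. Fix such a prior and draw $\mathcal D$ from it.

*The rule.* For the analysis, extend the sample to an infinite i.i.d. sequence. Draw independent Poisson variables $M,M'$ of mean $n/4$. Let $N_j(y)$ and $N_j'(y)$ count the examples in $\mathcal X_j\times\{y\}$ among the first $M$ and the next $M'$ examples. This is the setting of Lemma A.1 with $\mu_j(y)=\frac n4\mathcal D(\mathcal X_j\times\{y\})$.

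On cell $j$, rank the labels $a$ so that smaller values of $\sum_y\bar\mu_j(y)\mathsf L(a,y)$ come first. This can be done with $n$ examples unless $M+M'>n$, in which case the rule returns arbitrary rankings. By Chernoff's bound, that event has probability at most $(\sqrt e/2)^n\le e^{-n/6}\le e^{-u}$. We analyze the rankings defined from the infinite sequence and add this probability at the end.

*The excess error.* If $\bar c(j)\ne\emptyset$, let $a_{j,c}$ be its highest ranked label and put $w_{j,c}=(1,-\phi(a_{j,c}))$. Otherwise put $w_{j,c}=0$. Define
$$r_{j,c}(y)=\langle w_{j,c},(1,\phi(y))\rangle-f_c(j,y).$$
By (1), the inner product is $\mathsf L(a_{j,c},y)$ in the first case and zero in the second. The choice of the ranking and the assumption on $f_c$ give $\sum_y\bar\mu_j(y)r_{j,c}(y)\le0$. Therefore
$$\frac n4\big[L^\circ_{\mathcal D}(g_c)-\mathbb E_{z\sim\mathcal D}f_c\big]=\sum_{j,y}\mu_j(y)r_{j,c}(y)\le W_c:=\sum_{j,y}(\mu_j(y)-\bar\mu_j(y))r_{j,c}(y). \tag{10}$$

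*Increments.* For $c\ne c'$, let $I_j=\mathbf 1_{\bar c(j)\ne\bar c'(j)}$ and set
$$\theta_j=\tfrac25\big(w_{j,c}-w_{j,c'},\,-1\big),\qquad\chi_j(y)=\tfrac12\big(I_j\cdot(1,\phi(y)),\ f_c(j,y)-f_{c'}(j,y)\big).$$
Since $I_j=0$ implies $w_{j,c}=w_{j,c'}$, we have $r_{j,c}(y)-r_{j,c'}(y)=5\langle\theta_j,\chi_j(y)\rangle$. Both vectors have norm at most one, because $\|w_{j,c}-w_{j,c'}\|\le2$ and $\|\chi_j(y)\|^2\le3/4$. By (8), $\sum_{j,y}\mu_j(y)\|\chi_j(y)\|^2\le n\Delta(c,c')^2$. Lemma A.1 now gives
$$\mathbb P\big[|W_c-W_{c'}|>C(\sqrt{nt}\,\Delta(c,c')+t)\big]\le2e^{-t}\qquad(t\ge0).$$

Fix one $c_*\in\mathcal C_0$. The same argument with $\theta_j=\frac25(w_{j,c_*},-1)$ and $\chi_j(y)=\frac12((1,\phi(y)),f_{c_*}(j,y))$ shows that $|W_{c_*}|\le C(\sqrt{nu}+u)$ with probability at least $1-2e^{-u}$.

Apply (F4) with $\Delta_2=C\sqrt n\Delta$ and $\Delta_1(c,c')=C\mathbf 1_{c\ne c'}$, and bound $\gamma_1$ by (2). With probability at least $1-3e^{-u}$,
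$$\max_cW_c\le C\big(\sqrt n\,\gamma_2(\mathcal C_0,\Delta)+\log|\mathcal C_0|+\sqrt{nu}+u\big).$$
Together with (10) and $u\le n$, this proves (9) with total failure probability at most $4e^{-u}=\delta/2$. ∎

### A.4 Proof of the theorem

Let $n=\lfloor m/2\rfloor$, and take two disjoint parts $S_1,S_2$ of the sample, each of size $n$. Write $P$ for expectation under $\mathcal D$ and $P_n$ for the average over $S_1=(z_1,\dots,z_n)$. The learner computes
$$\hat\epsilon=R_{S_1}(\mathcal F)+V_{S_1}(\mathcal C)+\sqrt{\log(2/\delta)/n}.$$
All three terms are nonnegative, and $1/n\le C\hat\epsilon$.

*Step 1: uniform convergence.* Consider the three classes
$$\mathcal F,\qquad\{(f-f')^2:f,f'\in\mathcal F\},\qquad\{\mathbf 1_{\bar c\ne\bar c'}:c,c'\in\mathcal C\}.$$
Each has empirical Rademacher complexity at most $C\hat\epsilon$ on $S_1$. For the second class, apply (F1) with $\Psi_i=2(f-f')(z_i)$. For the third, use $\Psi_i=2^{-1/2}(e_{\bar c(x_i)},e_{\bar c'(x_i)})$, where the basis vectors are indexed by subsets of $\mathcal Y$.

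By the standard Rademacher bound [21, Theorem 3.3] and McDiarmid's inequality, the following hold with probability at least $1-\delta/2$. Every function $q$ in the three classes satisfies
$$|Pq-P_nq|\le C\hat\epsilon, \tag{11}$$
and
$$\hat\epsilon\le C\Big(R_n(\mathcal F)+V_n(\mathcal C)+\sqrt{\log(2/\delta)/n}\Big). \tag{12}$$
Fix $S_1$ in this event.

*Step 2: representative requirements.* Choose a maximal set $\mathcal C_0\subseteq\mathcal C$ whose distinct elements satisfy $P_n[\bar c\ne\bar c']>\kappa\hat\epsilon$. It is finite, since only finitely many patterns occur on $S_1$. The vectors $(e_{\bar c(x_i)})_{i\le n}$, $c\in\mathcal C_0$, have pairwise distances at least $a=\sqrt{2\kappa n\hat\epsilon}$, and their set has $b\le n\hat\epsilon$. Since $a^2>\kappa n\hat\epsilon$, (F2) forces $a\sqrt{\log|\mathcal C_0|}\le\kappa n\hat\epsilon$. Thus
$$\log|\mathcal C_0|\le\kappa n\hat\epsilon/2. \tag{13}$$

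*Step 3: one hypothesis per representative.* For $c\in\mathcal C_0$, choose $h^c$ with $P_nf_{h^c,c}\le\inf_hP_nf_{h,c}+\hat\epsilon$. Let $f_c$ be $f_{h^c,c}$ rounded up to a multiple of $1/n$. By (11),
$$Pf_c\le\inf_hPf_{h,c}+C\hat\epsilon. \tag{14}$$
Since $\ell$ is a benchmark loss, $f_c$ meets the assumption of Lemma A.2 with the label $(h^c)_c(x)$.

*Step 4: the metric.* Put $t_c=\big((e_{\bar c(x_i)})_{i\le n},(f_c(z_i))_{i\le n}\big)$. Distinct $c,c'\in\mathcal C_0$ satisfy
$$\frac1n\|t_c-t_{c'}\|^2=2P_n[\bar c\ne\bar c']+P_n(f_c-f_{c'})^2\ge2\hat\epsilon.$$
Rounding changes a squared difference by at most $2/n$. Hence (11) gives
$$P[\bar c\ne\bar c']+P(f_c-f_{c'})^2\le\frac1n\|t_c-t_{c'}\|^2+C\hat\epsilon\le\frac{C_1^2}n\|t_c-t_{c'}\|^2$$
for a universal $C_1$. Thus $\mathcal D$ satisfies (8) for the metric $\Delta(c,c')=C_1\|t_c-t_{c'}\|/\sqrt n$, which is determined by $S_1$. Moreover, $b(\{t_c\})\le n\hat\epsilon+1$, where the last term accounts for rounding. By (F3) and (13),
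$$\gamma_2(\mathcal C_0,\Delta)\le C\sqrt n\,\hat\epsilon.$$

*Step 5: merging.* Let $\hat g$ be the output of Lemma A.2 on $S_2$, with failure probability $\delta/2$. When it succeeds, (13), (14) and Step 4 give
$$L^\circ_{\mathcal D}(\hat g_c)\le\inf_hPf_{h,c}+C\hat\epsilon\qquad\text{for all }c\in\mathcal C_0. \tag{15}$$

Now take any $c\in\mathcal C$. By maximality and (11), some $c'\in\mathcal C_0$ has $P[\bar c\ne\bar c']\le C\hat\epsilon$. The integrands on both sides of (15) lie in $[0,1]$ and depend on $c$ only through $\bar c(x)$. So (15) extends to all of $\mathcal C$ with a larger constant.

Where $\bar c(x)=\emptyset$, we have $\hat g_c(x)=h_c(x)$ for every $h$, so the loss of $\hat g_c$ is at most the benchmark loss of $h_c$. Adding these inputs gives
$$L_{\mathcal D}(\hat g_c)\le\inf_hL_{\mathcal D,\ell}(h_c)+C\hat\epsilon.$$
Finally, Jensen's inequality gives $nR_n\le mR_m$ and $nV_n\le mV_m$. Since $m\le3n$, (12) completes the proof. ∎

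## Appendix B. Proofs of Lemma 4.2 and Corollary 5.2

We have $mV_S(\mathcal C)=b(T)$ for $T=\{(e_{\bar c(x_i)})_{i\le m}:c\in\mathcal C\}$. Every element of $T$ has norm $\sqrt m$, so Massart's lemma [21] gives the first bound.

For the second, replace $\sigma_{i,A}$ by $\sigma_i'\sigma_{i,A}$ with new independent signs $\sigma_i'$. This does not change the joint distribution. Condition on the $\sigma_{i,A}$, and apply (F1) with $\psi_i(c)=\sigma_{i,\bar c(x_i)}$ and $\Psi_i(c)=2(c(x_i,y))_y$. Splitting the supremum over the $K$ labels gives $2\sqrt2KR_S(\Pi_1(\mathcal C))$.

For the third, we use Haussler's theorem [20]. It states that a binary class of VC dimension $d$ has, in any empirical $L_1$ metric, an $\epsilon$-cover by at most $e(d+1)(2e/\epsilon)^d$ of its members. Apply it to the $mK(K-1)$ triples $(x_i,a,b)$ with $\epsilon=t^2/K^2$, where $0<t\le1$. The products $c(x,a)c(x,b)$ determine $\bar c(x)$. Hence each $c$ has a representative $c'$ with $\bar c(x_i)=\bar c'(x_i)$ for all but $t^2m$ indices. The logarithm of the number of representatives is at most $Cd(\mathcal C)\log(2K/t)$; when $d(\mathcal C)=0$, one representative suffices. Dudley's entropy integral [18, 24] gives
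$$V_S(\mathcal C)\le\frac C{\sqrt m}\int_0^1\sqrt{d(\mathcal C)\log(2K/t)}\,dt\le C\sqrt{\frac{d(\mathcal C)\log K}m}.$$

For the corollary, take the task loss as $\ell$. The same covering argument gives each $h$ a representative with the same ranking at all but $t^2m$ sample inputs. Replacing both $h$ and $c$ by representatives changes $f_{h,c}$ on at most $2t^2m$ examples. The entropy integral yields $R_m(\mathcal F)\le C\sqrt{(d(\mathcal H)+d(\mathcal C))\log K/m}$, and Theorem 5.1 applies. ∎

## Appendix C. Proof of Theorem 5.3

We use Assouad's hypercube method. Let $(x_i,a_i,b_i)$, $i\in[d]$, be the shattered triples. At $x_i$, let $h^+$ rank $a_i$ first and $b_i$ second, and let $h^-$ rank $b_i$ first and $a_i$ second. Put $\mathcal H=\{h^+,h^-\}$ and $\alpha=\frac14\min\{1,\sqrt{d/m}\}$.

For $\tau\in\{\pm1\}^d$, let $\mathcal D_\tau$ choose $x_i$ uniformly. The label is $a_i$ with probability $(1+\tau_i\alpha)/2$, and $b_i$ otherwise. Set $\hat\tau_i=+1$ if $\hat g$ ranks $a_i$ above $b_i$ at $x_i$, and $\hat\tau_i=-1$ otherwise.

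For a sign $s$, choose $c\in\mathcal C$ that permits both $a_i$ and $b_i$ exactly when $\tau_i=s$. If $\tau_i\ne s$, at most one of these labels is permitted, and $h^s_c$ is optimal at $x_i$ among permitted outputs. If $\tau_i=s$, then $h_c^s$ outputs the most probable label. In that case $\hat g_c$ misses this label whenever $\hat\tau_i\ne\tau_i$. Therefore
$$L_{\mathcal D_\tau}(\hat g_c)-L_{\mathcal D_\tau}(h_c^s)\ge\alpha q_s,\qquad q_s=\frac1d\big|\{i:\tau_i=s,\ \hat\tau_i\ne\tau_i\}\big|.$$

If $\tau$ and $\tau'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal D_\tau^m\,\|\,\mathcal D_{\tau'}^m)=\frac md\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4m\alpha^2}d\le\frac14.$$
By Pinsker's inequality, the total variation distance is below $1/2$. For uniform $\tau$, each $\hat\tau_i$ is thus wrong with probability at least $1/4$, and $\mathbb E[q_++q_-]\ge1/4$. Some fixed $\tau$ and $s$ then have $\mathbb Eq_s\ge1/8$. Since $q_s\le1$, we get $\mathbb P[q_s\ge1/16]\ge1/15$, which proves the bound.

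A shattered set contains at most $K$ triples with the same input, because $c(x,\cdot)$ takes at most $2^K$ values. This gives $d\ge d(\mathcal C)/K$. If $d(\mathcal C)=\infty$, the pigeonhole principle gives one pair $(a,b)$ for which arbitrarily large sets of triples $(x_i,a,b)$ are shattered. We can then take $h^\pm$ independent of the input, and $d\ge m$ for each $m$. ∎

## Appendix D. Proofs of Theorems 6.1, 6.2 and 6.3

Suppose that vectors $\Gamma_i(h)$ satisfy
$$|\ell(h,A,z_i)-\ell(h',A,z_i)|\le\|\Gamma_i(h)-\Gamma_i(h')\|\qquad\text{for all }A,h,h'. \tag{16}$$
Then (F1) applies to $\psi_i(h,c)=f_{h,c}(z_i)$ and $\Psi_i(h,c)=(\Gamma_i(h),2^{-1/2}e_{\bar c(x_i)})$. Indeed, (16) handles the case $\bar c(x_i)=\bar c'(x_i)$, and otherwise the second components are at distance one. Hence
$$R_S(\mathcal F)\le\frac{\sqrt2}m\mathbb E_\sigma\sup_h\sum_{i,k}\sigma_{ik}\Gamma_i(h)_k+V_S(\mathcal C). \tag{17}$$

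All three margin losses are benchmark losses. This is immediate if $y\notin A_c(x)$ or $h_c(x)=y$. In the remaining case, take $y'=h_c(x)$ in the maximum and use $h(x,y')\ge h(x,y)$.

*Proof of Theorem 6.1.* Replacing $h$ by $h'$ changes each difference $h(x,y)-h(x,y')$ by at most $\sqrt2\|h(x,\cdot)-h'(x,\cdot)\|$. So (16) holds with $\Gamma_i(h)=\frac{\sqrt2}\rho h(x_i,\cdot)$, and (17) gives
$$R_m(\mathcal F)\le\frac{2K}\rho R_m(\Pi_1(\mathcal H))+V_m(\mathcal C).$$
Theorem 5.1 with failure probability $\delta/2$ proves the first bound.

For the second, apply (F1) to the functions $z\mapsto\ell(h,A_c(x),z)$ with $\Psi_i=(\Gamma_i(h),c(x_i,\cdot))$. Their Rademacher complexity is at most
$$r=\frac{2K}\rho R_m(\Pi_1(\mathcal H))+\sqrt2KR_m(\Pi_1(\mathcal C)).$$
By [21, Theorem 3.3], with probability at least $1-\delta/2$, all $h$ and $c$ satisfy $L_{\mathcal D,\rho}(h_c)\le L_{S,\rho}(h_c)+2r+\sqrt{\log(2/\delta)/(2m)}$. Combine this with the first bound and Lemma 4.2. ∎

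*Proof of Theorem 6.2.* Use Lemma A.2 with $n=m$, $\mathcal C_0=\mathcal C$, $f_c(x,y)=\mathsf L(p^c(x),y)\mathbf 1_{\bar c(x)\ne\emptyset}$, and $\Delta(c,c')=\sqrt2\,\mathbf 1_{c\ne c'}$. Every distribution satisfies (8), and (2) gives $\gamma_2\le C\sqrt{\log|\mathcal C|}$. We may assume $\log|\mathcal C|\le m$, since otherwise the claim is trivial. The term $\log|\mathcal C|/m$ is then at most its square root. Finally, $\hat g_c$ and $p^c$ agree wherever $\bar c(x)=\emptyset$. ∎

*Proof of Theorem 6.3.* Replacing $h$ by $h'$ changes either loss at $z_i$ by at most
$$\frac2\rho\max_y|h(x_i,y)-h'(x_i,y)|\le\frac{2\sqrt{|F_i|}}\rho\Big(\sum_{f\in F_i}\sum_{y\in\mathcal Y_f}\big(h_f(x_i,y)-h_f'(x_i,y)\big)^2\Big)^{1/2}.$$
The inequality is the Cauchy–Schwarz step used in [22]. So (16) holds with $\Gamma_i(h)=\frac{2\sqrt{|F_i|}}\rho(h_f(x_i,y))_{f,y}$. By (17), $R_m(\mathcal F)\le\frac{2\sqrt2}\rho R_m^G(\mathcal H)+V_m(\mathcal C)$, and Theorem 5.1 applies. ∎

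## Appendix E. Summary of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $\mathcal C$ | hypothesis class and family of requirements |
| $A_c(x)$ | labels permitted by $c$ at $x$ |
| $\bar c(x)$ | $A_c(x)$, or $\emptyset$ if only one label is permitted |
| $h_c$, $\hat g_c$ | verified predictors of $h$ and of the learned function $\hat g$ |
| $\mathsf L$, $\ell$ | task loss and benchmark loss |
| $\mathcal F$ | benchmark losses restricted to inputs with at least two permitted labels |
| $R_m$, $R_m^G$ | Rademacher and factor graph Rademacher complexities |
| $V_m(\mathcal C)$ | complexity of the family of requirements |
| $d(\mathcal H)$, $d(\mathcal C)$ | VC dimensions of label comparisons and of permitted pairs |
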